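# A Note on the SNR Limits of Optimal Support Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reeves and Gastpar state that, under a Gaussian prior and for every error fraction, the optimal support estimate equals the nearest subspace estimate at high SNR and the thresholding estimate at low SNR. This note proves the low SNR theorem in full using one scalar derivative and one transposition. The high SNR theorem cannot be proved as stated, because it is false, even for the sampling matrix used as an example in the original paper. A corrected version is proved in a few lines and shown to be sharp.**

## I. Introduction

Suppose that a vector $\mathbf x\in\mathbb R^n$ with $k$ non-zero entries is observed through $\mathbf y=A\mathbf x+\mathbf w$, where $A\in\mathbb R^{m\times n}$ is known and $\mathbf w$ is noise. Approximate support recovery asks for the locations of these entries, with a fraction $\alpha$ of mistakes allowed. The Bayes rule for this task maximizes a sum of likelihoods over a ball of supports. Reeves and Gastpar [1] state that, for all $\alpha$, it reduces to the nearest subspace rule [2] at high SNR (their Theorem 1) and to thresholding [3] at low SNR (their Theorem 2).

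In this note, we treat both limits by comparing individual likelihoods, so that no sum over a ball has to be expanded. This gives a simpler proof of their Theorem 2 at full strength. For their Theorem 1 the goal of a full-strength proof cannot be met. We give a counterexample, determine the error fractions for which the statement survives, and prove a replacement that holds for all $\alpha$.

## II. Results

We use the model of [1]. A *support* is a $k$-subset of $\{1,\dots,n\}$, and the distortion is $d(\mathbf s,\mathbf t)=1-|\mathbf s\cap\mathbf t|/k$. The true support $\mathbf S$ is uniform, the non-zero signal entries are $\mathcal N(0,\frac{P}{1+P})$, and the noise entries are $\mathcal N(0,\frac1{1+P})$, all independently. We write $a_i$ for the $i$th column of $A$ and $A_{\mathbf t}$ for the submatrix with columns in $\mathbf t$.

Given $\mathbf S=\mathbf t$, the observation is centered Gaussian with covariance $(I+PA_{\mathbf t}A_{\mathbf t}^T)/(1+P)$. The posterior probability of $\mathbf t$ is therefore proportional to the *weight* $g_{\mathbf t}=e^{-L_{\mathbf t}(P)/2}$, where

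$$L_{\mathbf t}(P)=(1+P)\,\mathbf y^T(I+PA_{\mathbf t}A_{\mathbf t}^T)^{-1}\mathbf y+\log\det(I+PA_{\mathbf t}A_{\mathbf t}^T).$$

For $\alpha\in[0,1)$, a support $\mathbf s$ is *optimal* if it maximizes

$$M(\mathbf s)=\sum_{\mathbf t\in B(\mathbf s)}g_{\mathbf t},\qquad B(\mathbf s)=\{\mathbf t:d(\mathbf s,\mathbf t)\le\alpha\}.$$

This is the estimate $\hat{\mathbf s}_{\rm OPT}(\mathbf y;\alpha,P)$ of [1]. With $r=\lfloor\alpha k\rfloor\le k-1$, the ball $B(\mathbf s)$ consists of the supports $\mathbf t$ with $|\mathbf s\setminus\mathbf t|\le r$.

If $r\ge n-k$, every ball contains all supports and every support is optimal. In that case an equality $\hat{\mathbf s}_{\rm OPT}=\mathbf s$ can only mean that $\mathbf s$ is one of the maximizers. We thus write $\hat{\mathbf s}_{\rm OPT}=\mathbf s$ to mean that $\mathbf s$ is optimal, and is the only optimal support whenever $r<n-k$.

Define the residuals and scores

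$$\rho_{\mathbf t}=\operatorname{dist}(\mathbf y,\operatorname{range}A_{\mathbf t})^2,\qquad c_i=(a_i^T\mathbf y)^2-\|a_i\|^2 .$$

The *nearest subspace* estimate $\hat{\mathbf s}_{\rm NS}$ minimizes $\rho_{\mathbf t}$, and the *thresholding* estimate $\hat{\mathbf s}_{\rm TH}$ maximizes $\sum_{i\in\mathbf t}c_i$. Finally, a *swap toward* $\mathbf s^*$ changes a support $\mathbf t$ by removing an index $j\in\mathbf t\setminus\mathbf s^*$ and inserting an index $i\in\mathbf s^*\setminus\mathbf t$.

**Theorem 1 (High SNR, corrected).** *Fix $A$ and $\mathbf y$ for which $\hat{\mathbf s}_{\rm NS}$ is unique. The posterior probability of $\hat{\mathbf s}_{\rm NS}$ tends to one as $P\to\infty$. Moreover, there is a finite $P_{A,\mathbf y}$ such that the following hold for all $P>P_{A,\mathbf y}$ and all $\alpha\in[0,1)$.*

*(a) Every optimal $\mathbf s$ satisfies $d(\mathbf s,\hat{\mathbf s}_{\rm NS})\le\alpha$. In particular, $\hat{\mathbf s}_{\rm OPT}=\hat{\mathbf s}_{\rm NS}$ if $\alpha<1/k$.*

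*(b) If every swap toward $\hat{\mathbf s}_{\rm NS}$ strictly decreases the residual, then $\hat{\mathbf s}_{\rm OPT}=\hat{\mathbf s}_{\rm NS}$.*

*(c) If the residuals are pairwise distinct, then $\mathbf s$ is optimal if and only if, for every ball $B(\mathbf u)\neq B(\mathbf s)$, the support of least residual in the symmetric difference $B(\mathbf s)\triangle B(\mathbf u)$ belongs to $B(\mathbf s)$.*

**Theorem 2 (Low SNR).** *Fix $A$ and $\mathbf y$ for which $\hat{\mathbf s}_{\rm TH}$ is unique. There is a $P_{A,\mathbf y}>0$ such that $\hat{\mathbf s}_{\rm OPT}=\hat{\mathbf s}_{\rm TH}$ for all $0<P<P_{A,\mathbf y}$ and all $\alpha\in[0,1)$.*

Theorem 2 is [1, Theorem 2]. The statement of [1, Theorem 1] is part (b) above without its hypothesis on swaps. It is also inferred in [1] that $\Pr\{\hat{\mathbf s}_{\rm OPT}=\hat{\mathbf s}_{\rm NS}\}\to1$ as $P\to\infty$ when the submatrices $A_{\mathbf t}$ have distinct $k$-dimensional ranges. The matrix of [1, Proposition 2] refutes both claims.

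**Proposition 1.** *Let $n=4$, $k=2$, $m=3$, $\alpha\in[\frac12,1)$, and*

$$A=\frac12\begin{bmatrix}-1&1&1&-1\\1&-1&1&-1\\1&1&-1&-1\end{bmatrix}.$$

*For $\mathbf y=(1,2,6)^T$, the unique nearest subspace estimate is $\{3,4\}$, but $\hat{\mathbf s}_{\rm OPT}=\{1,4\}$ for all large $P$. For $\mathbf Y$ drawn from the model,*

$$\Pr\{\hat{\mathbf s}_{\rm OPT}=\hat{\mathbf s}_{\rm NS}\}\to\tfrac12\quad\text{as }P\to\infty .$$

The original conclusion holds when $r=0$, by part (a), and trivially when $r\ge n-k$. In every other case it has a counterexample.

**Proposition 2.** *Let $n,k,\alpha$ satisfy $1\le r<n-k$. There exist an $(n-1)\times n$ matrix $A$, any $k+1$ columns of which are independent, and a non-empty open set of vectors $\mathbf y$ for which $\hat{\mathbf s}_{\rm NS}$ is unique but is not optimal for any sufficiently large $P$. If $2r\le\min(k,n-k)$, then every optimal $\mathbf s$ has $d(\mathbf s,\hat{\mathbf s}_{\rm NS})=r/k$ for such $P$, so Theorem 1(a) is sharp.*

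## III. Discussion

The only earlier proof of Theorem 2 that we know is the one in [1]. It applies the matrix inversion lemma and Sylvester's determinant theorem, expands an inverse, a determinant and an exponential, and sums the expansions over a ball. It then uses an inequality, stated without proof, on how often each index occurs in a ball. The proof below has the same first-order term, but uses it only to decide which of two neighboring supports is heavier. One transposition then replaces both the expansion of the sum and the counting. The same lemma also gives Theorem 1(b).

The transposition idea is classical in ranking and selection, where it is used to show that choosing the populations with the largest statistics is optimal. See Bahadur [4] and Eaton [5], and the related results of Alam [6] and of Berger and Proschan [7]. That theory concerns permutation-invariant models, which a general matrix $A$ does not provide. Lemma 1 below needs only an ordering of the posterior weights, and we prove it directly.

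The error at high SNR lies in the induction step of [1, Lemma 1]. There, the next support is chosen to have least residual among the remaining members of $B(\hat{\mathbf s}_{\rm NS})$. It is then taken to dominate the remaining members of a competing ball, which need not lie in $B(\hat{\mathbf s}_{\rm NS})$. In Proposition 1, the second-best support $\{1,2\}$ lies outside that ball. Theorem 1(c) is what the idea in [1] of ordering supports by residual gives when all supports are included. The underlying effect is that moving a ball can capture a second posterior mode. Ghasemzadeh, Barletta and Dytso [8] illustrate this effect for scalar estimation. We know of no earlier correction of [1].

The nearest subspace estimate is still near-optimal in an additive sense: for fixed $\mathbf y$, its posterior error probability tends to zero uniformly in $\alpha$. It is exactly optimal for large $P$ when the columns are orthogonal and non-zero. In that case $\rho_{\mathbf t}=\|\mathbf y\|^2-\sum_{i\in\mathbf t}(a_i^T\mathbf y)^2/\|a_i\|^2$, so uniqueness implies the hypothesis of part (b). Part (c) applies to almost every $\mathbf y$ when the ranges of the $A_{\mathbf t}$ are distinct, since each difference of residuals is then a non-zero quadratic form.

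Two conventions deserve comment. First, the formula in [1, Proposition 1] is printed with $d<\alpha$, whereas the error criterion and the proofs there use $d\le\alpha$, as we do. For $\frac12<\alpha<1$ the two readings give the same balls in our Proposition 1.

Second, [1] assigns residual zero to a rank-deficient $A_{\mathbf t}$, whereas we use the actual distance. With the former convention the high SNR claim fails even at $\alpha=0$. For example, if $k=1$, $A=\operatorname{diag}(1,0)$ and $\mathbf y=(1,1)^T$, it selects $\{2\}$, while Theorem 1(a) gives $\{1\}$. The conventions agree in Propositions 1 and 2, and Theorem 2 involves neither.

## IV. Proofs

Fix a support $\mathbf t$. Let $\lambda_1,\dots,\lambda_m\ge0$ be the eigenvalues of $A_{\mathbf t}A_{\mathbf t}^T$, and let $z_1,\dots,z_m$ be the coordinates of $\mathbf y$ in a corresponding orthonormal eigenbasis. Then

$$L_{\mathbf t}(P)=\sum_{l=1}^m\left[\frac{1+P}{1+P\lambda_l}\,z_l^2+\log(1+P\lambda_l)\right].\tag{1}$$

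Both theorems follow from this formula and the next lemma.

**Lemma 1.** *If every swap toward $\mathbf s^*$ strictly increases the weight, then $\hat{\mathbf s}_{\rm OPT}=\mathbf s^*$ for all $\alpha\in[0,1)$.*

*Proof:* We may assume $r<n-k$. Given $\mathbf s\ne\mathbf s^*$, choose $i\in\mathbf s^*\setminus\mathbf s$ and $j\in\mathbf s\setminus\mathbf s^*$, and let $\tau$ transpose $i$ and $j$. Since $\tau$ interchanges the balls $B(\mathbf s)$ and $B(\tau\mathbf s)$,

$$M(\tau\mathbf s)-M(\mathbf s)=\sum_{\mathbf t\in B(\mathbf s)\setminus B(\tau\mathbf s)}(g_{\tau\mathbf t}-g_{\mathbf t}).$$

Each $\mathbf t$ in the sum meets $\mathbf s$ in more elements than it meets $\tau\mathbf s$, so it contains $j$ and not $i$. Hence $\mathbf t\mapsto\tau\mathbf t$ is a swap toward $\mathbf s^*$, and every term is positive. The sum is not empty: one such $\mathbf t$ is obtained from $\mathbf s$ by replacing $r$ elements other than $j$ with $r$ elements outside $\mathbf s\cup\{i\}$. Thus no $\mathbf s\neq\mathbf s^*$ maximizes $M$. ∎

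### A. Proof of Theorem 1

By (1), $L_{\mathbf t}(P)/P\to\sum_{l:\lambda_l=0}z_l^2=\rho_{\mathbf t}$ as $P\to\infty$. Therefore

$$g_{\mathbf u}/g_{\mathbf t}\to0\quad\text{whenever }\rho_{\mathbf u}>\rho_{\mathbf t}.\tag{2}$$

There are finitely many supports. So the posterior probability of $\hat{\mathbf s}_{\rm NS}$ tends to one, and for all $P$ beyond some $P_{A,\mathbf y}$,

$$g_{\mathbf t}>\sum_{\mathbf u:\,\rho_{\mathbf u}>\rho_{\mathbf t}}g_{\mathbf u}\quad\text{for every }\mathbf t.\tag{3}$$

This condition does not involve $\alpha$, and it gives all three parts.

(a) The support $\hat{\mathbf s}_{\rm NS}$ outweighs all the others together, so every heaviest ball contains it.

(b) A swap that decreases the residual increases the weight, so Lemma 1 applies.

(c) When two distinct balls are compared, their common members cancel. The support of least residual in the symmetric difference outweighs the rest of that set, so the ball containing it is strictly heavier. ∎

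### B. Proof of Theorem 2

By (1), $L_{\mathbf t}(0)=\|\mathbf y\|^2$ and

$$L_{\mathbf t}'(0)=\sum_l\big[(1-\lambda_l)z_l^2+\lambda_l\big]=\|\mathbf y\|^2-\|A_{\mathbf t}^T\mathbf y\|^2+\operatorname{tr}(A_{\mathbf t}A_{\mathbf t}^T)=\|\mathbf y\|^2-\sum_{i\in\mathbf t}c_i .$$

Consider a swap toward $\hat{\mathbf s}_{\rm TH}$ that removes $j$ and inserts $i$. It changes $L_{\mathbf t}(P)$ by $-(c_i-c_j)P+o(P)$, and $c_i>c_j$ because $\hat{\mathbf s}_{\rm TH}$ is unique. There are finitely many swaps, so all of them strictly increase the weight for $P$ in some interval $(0,P_{A,\mathbf y})$. Lemma 1 completes the proof. ∎

### C. Proof of Proposition 1

Here $r=1$, so $B(\mathbf s)$ contains every support except the complement of $\mathbf s$. The optimal supports are therefore exactly the complements of the lightest supports. Each pair of columns spans a plane in $\mathbb R^3$, with the following normal vector and residual.

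| $\mathbf t$ | normal | $2\rho_{\mathbf t}$ | value at $(1,2,6)^T$ |
|---|---|---|---|
| $\{3,4\}$ | $(1,-1,0)$ | $(y_1-y_2)^2$ | 1 |
| $\{1,2\}$ | $(1,1,0)$ | $(y_1+y_2)^2$ | 9 |
| $\{1,4\}$ | $(0,1,-1)$ | $(y_2-y_3)^2$ | 16 |
| $\{2,4\}$ | $(1,0,-1)$ | $(y_1-y_3)^2$ | 25 |
| $\{1,3\}$ | $(1,0,1)$ | $(y_1+y_3)^2$ | 49 |
| $\{2,3\}$ | $(0,1,1)$ | $(y_2+y_3)^2$ | 64 |

Thus $\hat{\mathbf s}_{\rm NS}=\{3,4\}$. By (2), the unique lightest support for large $P$ is $\{2,3\}$, so $\hat{\mathbf s}_{\rm OPT}=\{1,4\}$.

For the second claim, note that the columns are the vertices of a regular tetrahedron centered at the origin. Every permutation of them is induced by an orthogonal map, so we may condition on $\mathbf S=\{3,4\}$. Realize the observations for all $P$ on one probability space as

$$\mathbf Y_P=\sqrt{\tfrac P{1+P}}\,(Z_1a_3+Z_2a_4)+\sqrt{\tfrac1{1+P}}\,\mathbf N,$$

with $Z_1,Z_2,\mathbf N$ independent and standard Gaussian. Then $\mathbf Y_P\to(U,U,V)^T$, where $U=(Z_1-Z_2)/2$ and $V=-(Z_1+Z_2)/2$ are i.i.d. $\mathcal N(0,\frac12)$.

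By (1), both $2\rho_{\mathbf t}$ and $2L_{\mathbf t}(P)/P$, evaluated at $\mathbf Y_P$, converge to the value of $2\rho_{\mathbf t}$ at $(U,U,V)^T$. This value is $0$ for $\{3,4\}$ and $4U^2$ for $\{1,2\}$. The other four supports give $(U+V)^2$ and $(U-V)^2$, twice each. Almost surely, then, $\hat{\mathbf s}_{\rm NS}=\{3,4\}$ for all large $P$.

If $|U|>|V|$, then $4U^2>(|U|+|V|)^2$. So $\{1,2\}$ is eventually the unique lightest support, and $\hat{\mathbf s}_{\rm OPT}=\{3,4\}$. If $|U|<|V|$, another support is eventually lighter than $\{1,2\}$, and $\{3,4\}$ is not optimal. Each case has probability $\frac12$, and bounded convergence gives the limit. ∎

### D. Proof of Proposition 2

Put $h=\min(2r,k,n-k)$, so that $2\le r+1\le h\le2r$. Choose supports $\mathbf s,\mathbf u$ with $|\mathbf s\setminus\mathbf u|=h$. We first arrange that they have the two smallest residuals.

Let $\mathbf x$ have the entries $2,3,\dots,k+1$ on $\mathbf s$ and zeros elsewhere, and let $\mathbf 1_{\mathbf u}$ be the indicator vector of $\mathbf u$. Take any $(n-1)\times n$ matrix $A$ whose kernel is spanned by $\mathbf x-\mathbf 1_{\mathbf u}$. This vector has $k+h\ge k+2$ non-zero entries, so any $k+1$ columns of $A$ are independent.

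The preimages of $\mathbf y_0=A\mathbf x$ are the vectors $\theta\mathbf x+(1-\theta)\mathbf 1_{\mathbf u}$ with $\theta\in\mathbb R$. If $\theta\notin\{0,1\}$, such a vector vanishes at no more than one index of $\mathbf s\cup\mathbf u$, because the entries of $\mathbf x$ on $\mathbf s$ are distinct. It then has more than $k$ non-zero entries. Hence $\mathbf y_0\in\operatorname{range}A_{\mathbf t}$ exactly when $\mathbf t\in\{\mathbf s,\mathbf u\}$.

Choose $i\in\mathbf s\setminus\mathbf u$. The column $a_i$ lies in the range of $A_{\mathbf s}$ and not in that of $A_{\mathbf u}$. So, for small $\varepsilon>0$, the vector $\mathbf y=\mathbf y_0+\varepsilon a_i$ satisfies

$$\rho_{\mathbf s}<\rho_{\mathbf u}<\rho_{\mathbf t}\quad\text{for all }\mathbf t\notin\{\mathbf s,\mathbf u\}.$$

These inequalities define a non-empty open set of vectors $\mathbf y$, on which $\hat{\mathbf s}_{\rm NS}=\mathbf s$.

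Fix $\mathbf y$ in this set. Since $h\le2r$, some ball contains both $\mathbf s$ and $\mathbf u$: take as its center the result of applying $r$ swaps toward $\mathbf u$ to $\mathbf s$. By (2), this ball omits total weight $o(g_{\mathbf u})$. A ball that misses $\mathbf s$ or $\mathbf u$ omits weight at least $g_{\mathbf u}$ for large $P$. Thus, for large $P$, the ball around any optimal $\mathbf v$ contains both, and the triangle inequality gives

$$1\le h-r\le|\mathbf s\setminus\mathbf v|\le r .$$

So $\mathbf v\ne\hat{\mathbf s}_{\rm NS}$, and $d(\mathbf v,\hat{\mathbf s}_{\rm NS})=r/k$ when $h=2r$. ∎
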